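# On the Power of Partial Centralization in General Single-Hop Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Tsitsiklis showed that pooling a fraction $p$ of the capacity of many parallel queues in one central server reduces the mean queue length at load $\lambda$ from order $\frac1{1-\lambda}$ to $\log_{1/(1-p)}\frac1{1-\lambda}$. We study the same question for single-hop networks with Poisson arrivals, exponential service and an *arbitrary convex capacity region*. A fraction $1-p$ of the capacity is divided statically, in proportion to the arrival rates, and the rest is scheduled centrally. Let $D(p,\lambda)$ be the optimal mean queue length per station. For $0<p<1$ and $1-p/2\le\lambda<1$, we prove that every such network, of any size, satisfies

$$D(p,\lambda)\le \log_{\frac{\lambda}{1-p}}\frac{p}{1-\lambda}+\frac9p\big(1+D(1,\lambda)\big).$$

The fully centralized optimum $D(1,\lambda)$ is always a lower bound. So is the logarithm, up to $O(1/p)$, when all stations contribute comparably to the bottleneck.

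For balanced networks whose fully centralized delay vanishes as they grow, $D(p,\lambda)$ converges to the exact formula of Xu and Tsitsiklis. For networks with bounded imbalance and bounded peak service rates, we determine the heavy-traffic dependence on $p\le1/2$ up to constant factors. The main tool is an online rule that splits the traffic a local server cannot handle into $O(1/p)$ dependent streams, each of them exactly Poisson.

# 1 Introduction

## 1.1 Centralization under Scheduling Constraints

How much of a system's capacity must be controlled centrally? Xu's thesis [1] and the related paper of Tsitsiklis and Xu [2] answer this for a large farm of identical stations: any positive fraction gives an exponential improvement in heavy-traffic delay. Their analysis relies on the symmetry of the stations, and on the freedom of the central server to put all of its capacity anywhere. The thesis ends by asking whether other partially centralized systems can be characterized in a similar way.

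In most scheduling problems only certain combinations of stations can be served together. Two examples follow.

### 1.1.1 Primary Motivation: A Partly Reconfigurable Switch

An $n\times n$ crossbar has one queue for each input–output pair, and it serves the queues along matchings. Suppose that a fraction $1-p$ of the fabric is wired into fixed circuits, and that only the remainder responds to queue lengths. The scheduler now faces $2n$ bottlenecks and cannot simply serve the longest queue. Does the logarithmic law survive, and with what constant?

### 1.1.2 Secondary Motivation: Partly Dynamic Spectrum Sharing

Suppose that a fraction $1-p$ of a wireless band is assigned permanently to links, while the rest is given at each instant to an independent set of an interference graph. Here the optimal delay is in general unknown even for $p=1$. One can still ask how much is lost by centralizing only part of the band.

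## 1.2 Overview of Main Contributions

All results concern optimal policies in the continuous-time Markovian model of Section 2. Precise statements are in Section 3.

1. **Qualitative results.**

   (a) Fix $p\in(0,1)$ and suppose that the *imbalance* of the network, which measures how unevenly the stations contribute to the bottleneck, is bounded. Then, as $\lambda\to1$,
   $$D(p,\lambda)=\Theta\Big(\log\frac1{1-\lambda}+D(1,\lambda)\Big),$$
   uniformly in the size and shape of the network. Thus, whenever full centralization achieves logarithmic delay or better, any positive amount achieves logarithmic delay. If $D(1,\lambda)$ is of smaller order than the logarithm, the leading constant is the one found in [1].

   (b) In balanced networks whose fully centralized delay tends to zero at every load, $D(p,\lambda)$ converges to the mean of the invariant state of [1]. This covers the continuous-time crossbar under uniform traffic.

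   (c) If the imbalance and the peak service rates are bounded, then for $p\le1/2$ and $\delta\le1/8$,
   $$D(p,1-p\delta)=\Theta\Big(\frac1p\Big[\log\frac1\delta+D(1,1-\delta)\Big]\Big),$$
   with constants independent of $p$.

2. **Technical results.** We convert *any* fully centralized policy into a partially centralized one. Each station splits its excess traffic into $O(1/p)$ streams, and the scheduler runs one copy of the given policy per stream. The difficulty is to make every stream exactly Poisson without starving the local server.

## 1.3 Related Work

The closest work is [1, 2], which treats the capacity region $\{\sum_i\sigma_i\le N\}$ through a fluid limit. Spencer, Sudan and Xu [3] recast one station of that model as an admission control problem and showed that the logarithm is optimal for online policies. Our logarithmic lower bound is the flow balance behind these results, combined with a supporting hyperplane. Tsitsiklis and Xu [4] study a different kind of limited flexibility, in which each server is connected to few queues.

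That a little dynamic control suffices in the heavy-traffic limit of a given system goes back to Foschini and Salz [5]. Jhunjhunwala and Maguluri [6] show that a slight modification of random scheduling gives MaxWeight-like heavy-traffic performance in a slotted switch with uniform traffic. Logarithmic safety stocks and logarithmic regret appear in Bell and Williams [7] and Meyn [8], for a fixed network under structural assumptions. The exponential improvement of [1] occurs when the network grows before the load tends to one, so we need constants that do not depend on the network.

Shah, Walton and Zhong [9] schedule one network by emulating another. They use the store-and-forward allocation of Massoulié, Bonald and Proutière [10], as we do in Corollary 4, and they mention Poissonization of general inputs. The usual way to Poissonize a stream is to pass it through a nearly saturated exponential server. That costs order $\frac1{1-\lambda}$ tasks per station, which would erase the effect studied here.

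Dependent Poisson streams also occur in Holroyd, Lyons and Soo [11], where the process being split is itself Poisson. Our stopping rule is in the spirit of the barycenter construction of Azéma and Yor [12]. Its analysis adapts the steepness comparison of Kolmogorov, Petrovskii and Piskunov [13], with a simple case of variation diminishing [14].

## 1.4 Organization of the Paper

Section 2 defines the model, and Section 3 states the results. Section 4 outlines the method. Sections 5–8 give the proofs, one of which is completed in Appendix A. Section 9 lists open questions.

# 2 Model and Notation

## 2.1 Model

1. **System.** A *network* consists of $N$ stations, a capacity region $\mathcal C\subset\mathbb R_+^N$, and a vector $\mu\in\mathcal C$ with positive coordinates. The set $\mathcal C$ is compact and convex, and it contains $\sigma'$ whenever $0\le\sigma'\le\sigma\in\mathcal C$. We normalize $\mu$ so that $t\mu\notin\mathcal C$ for $t>1$. Station $i$ holds $Q_i(t)$ tasks, and $Q_i(0)=0$.

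2. **Arrivals.** Tasks reach station $i$ as a Poisson process of rate $\lambda\mu_i$, where $\lambda\in(0,1)$.

3. **Task processing.** As in [1], service is described by tokens. A token removes one task from its station, and is wasted if the station is empty.

   (a) *Local tokens* reach station $i$ as a Poisson process of rate $(1-p)\mu_i$.

   (b) *Central tokens* reach station $i$ with intensity $p\sigma_i(t)$, where $\sigma(t)\in\mathcal C$. Formally, they are the points $(t,x)$ with $x\le p\sigma_i(t)$ of a unit-rate Poisson measure on $\mathbb R_+^2$ attached to the station.

4. **Policies.** A policy chooses $\sigma(t)$ as a measurable function of time, a random seed, and the arrivals and tokens before $t$. The seed and all the Poisson processes and measures above are independent.

The model of [1] is the case $\mathcal C=\{\sigma\ge0:\sum_i\sigma_i\le N\}$ and $\mu=(1,\dots,1)$.

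## 2.2 Performance Measure

The *cost* of a policy is

$$\limsup_{t\to\infty}\frac1{Nt}\int_0^t\sum_{i=1}^N\mathbb E Q_i(s)\,ds .$$

By Little's law, it is proportional to the mean delay. We write $D(p,\lambda)$ for its infimum over policies. Every network has $D(0,\lambda)=\lambda/(1-\lambda)$.

## 2.3 Notation

Put $\varepsilon=1-\lambda$ and, for $\varepsilon<p<1$,

$$\ell=\ell(p,\lambda)=\log_{\frac{\lambda}{1-p}}\frac p\varepsilon .$$

A probability vector $c$ is a *bottleneck* if $\sum_i c_i\sigma_i/\mu_i\le1$ for all $\sigma\in\mathcal C$. One exists, because a hyperplane separates $\mathcal C$ from $\mu+(0,\infty)^N$. The *imbalance* and the *peak ratio* of the network are

$$\Gamma=\min_{c\text{ a bottleneck}}\ \frac1N\sum_i\ln\frac1{Nc_i}\in[0,\infty],\qquad \kappa=\max_{\sigma\in\mathcal C}\max_i\frac{\sigma_i}{\mu_i}.$$

The network is *balanced* if $\Gamma=0$, that is, if $\sum_i\sigma_i/\mu_i\le N$ on $\mathcal C$. A network whose symmetries act transitively on the stations is balanced, as one sees by averaging a bottleneck over the symmetries.

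# 3 Summary of Main Results

## 3.1 Delay Bounds and the Phase Transition

**Theorem 1 (Partial versus Full Centralization).** *Let $0<p<1$ and $0<\varepsilon\le p/2$, and put $\lambda'=1-\frac{1+p}{2p}\varepsilon$, so that $\lambda'\le\lambda$. In every network,*

$$\max\Big\{\ell-\frac{6+2\Gamma}{p},\ D(1,\lambda)\Big\}\ \le\ D(p,\lambda)\ \le\ \ell+\frac9p\big(1+D(1,\lambda')\big).$$

*Proof.* See Section 6. ∎

For fixed $p$ we have $\ell\sim\log_{1/(1-p)}\frac1{1-\lambda}$ as $\lambda\to1$, which gives the following corollary.

**Corollary 2 (Phase Transition in General Networks).** *Take a sequence of networks with bounded imbalance, and let $D_\infty(p,\lambda)$ be the upper limit of $D(p,\lambda)$ along it. For fixed $p\in(0,1)$, as $\lambda\to1$,*

$$D_\infty(p,\lambda)=\Theta\Big(\log\frac1{1-\lambda}+D_\infty(1,\lambda)\Big).$$

*If $D_\infty(1,\lambda)=o\big(\log\frac1{1-\lambda}\big)$, then $D_\infty(p,\lambda)\sim\log_{\frac1{1-p}}\frac1{1-\lambda}$.*

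In particular, for such networks the order of growth of the delay can change only at $p=0$ and at $p=1$.

## 3.2 Universality of the Invariant State

The invariant state of the fluid model in [1] is given by

$$s^I_0=1,\qquad s^I_k=\Big(\frac{\lambda s^I_{k-1}-p}{1-p}\Big)^+ .$$

Its mean queue length is $v^I(p,\lambda)=\sum_{k\ge1}s^I_k$.

**Theorem 3 (Exact Limit).** *Let $p,\lambda\in(0,1)$. Every balanced network has $D(p,\lambda)\ge v^I(p,\lambda)$. If a sequence of balanced networks satisfies $D(1,\rho)\to0$ for every $\rho\in(0,1)$, then $D(p,\lambda)\to v^I(p,\lambda)$ along it.*

*Proof.* See Section 7. ∎

**Corollary 4 (Networks with Few Constraints).** *Let $\mathcal C=\{\sigma\ge0:R\sigma\le\mathbf 1\}$, where $R$ is a nonnegative matrix with $J$ rows. Under the hypotheses of Theorem 1,*

$$D(p,\lambda)\le\ell+\frac9p+\frac{18J}{N\varepsilon}.$$

*For the $n\times n$ crossbar with uniform traffic (row and column sums at most $1$, and $\mu_{ij}=1/n$),*

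$$\max\Big\{\ell-\frac6p,\ \frac{\lambda}{n\varepsilon}\Big\}\le D(p,\lambda)\le\ell+\frac9p+\frac{36}{n\varepsilon}.$$

*Moreover, for this crossbar and all $p,\lambda\in(0,1)$, $D(p,\lambda)\to v^I(p,\lambda)$ as $n\to\infty$.*

*Proof.* See Section 7.3. ∎

## 3.3 Dependence on the Degree of Centralization

For a fixed network, Brownian scaling suggests that shrinking the controls by a factor $p$ enlarges the queues by a factor $1/p$. The next theorem makes this uniform over networks. It shows that the factor $1/p$ in Theorem 1 is needed in every network with bounded $\kappa$ and $\Gamma$.

**Theorem 5 (Scaling Law).** *For all finite $\kappa_0,\Gamma_0$ there are $c_1,c_2>0$ with the following property. In every network with $\kappa\le\kappa_0$ and $\Gamma\le\Gamma_0$, for all $p\in(0,\frac12]$ and $\delta\in(0,\frac18]$,*

$$c_1\le\frac{p\,D(p,1-p\delta)}{\ln(1/\delta)+D(1,1-\delta)}\le c_2 .$$

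*Proof.* See Section 8. ∎

## 3.4 Splitting into Poisson Streams

**Theorem 6 (Poisson Splitting).** *Let $A$ and $S$ be independent Poisson processes of rates $a>b>0$, and let*

$$M=\Big\lfloor\frac{\sqrt a+\sqrt b}{\sqrt a-\sqrt b}\Big\rfloor+1 .$$

*From $A$, $S$ and independent randomness, one can construct online counting processes $\Pi^1,\dots,\Pi^M$ such that:*

1. *each $\Pi^j$ is a Poisson process of rate $(a-b)/M$;*
2. *the remainder $Z=A-S-\sum_j\Pi^j$ equals $0$ immediately after every jump of any $\Pi^j$.*

*Proof.* See Section 5. ∎

The number of streams is optimal up to a factor of two and rounding. Indeed, $A(t)-S(t)$ has variance $(a+b)t$, whereas a sum of $M$ such streams has variance at most $M(a-b)t$. A remainder that stays bounded in probability therefore requires $M\ge(a+b)/(a-b)$.

# 4 Simulation and Coupling

## 4.1 Overview of Technical Approach

In heavy traffic a local server must almost never be idle. A station should therefore hand over tasks only when it has a surplus, which makes the handed-over traffic bursty. A policy designed for Poisson input carries no guarantee for such traffic.

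Theorem 6 resolves this conflict. Tasks are released only from a surplus, and the burstiness is carried entirely by the dependence *between* streams. The $j$th streams of different stations are independent Poisson processes, so together they feed an exact copy of the fully centralized network. Different copies are dependent, but this does not affect the expectation of the sum of their queue lengths.

## 4.2 Simulated Queues

Our policies maintain simulated queues, which we call *counters*. We use two facts.

**Superposition.** Suppose that the central token intensity is a sum of several components. The policy can attribute each token to a component at random, in proportion to the intensities. The resulting law is the same as if each component had its own independent Poisson measure.

**Domination.** Suppose that the counters of station $i$ are nonnegative integers. Suppose also that their sum rises by at least one at each arrival, falls by at most one at each token, and never falls otherwise. By induction over events, the sum is at least $Q_i(t)$ at all times.

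A fully centralized policy can add fictitious arrivals to its counters, and it can use the rates $(1-p)\mu+p\sigma(t)\in\mathcal C$. Hence

$$D(1,\rho)\le D(1,\lambda)\le D(p,\lambda)\qquad\text{for }\rho\le\lambda. \tag{1}$$

# 5 Construction of the Poisson Streams

## 5.1 The Release Rule

Superpose $A$, $S$ and an independent Poisson process of rate $a+b$, and call the resulting points *ticks*. The increments of $A-S$ at the ticks are i.i.d. and independent of the tick times. They equal $+1$, $0$ and $-1$ with probabilities

$$\alpha=\frac a{2(a+b)},\qquad\frac12,\qquad\beta=\frac b{2(a+b)} .$$

Let $d=\alpha-\beta>0$. Adding one increment maps a distribution function $F$ on $\mathbb Z$ to

$$KF(x)=\alpha F(x-1)+\tfrac12F(x)+\beta F(x+1).$$

If $X$ has law $F$, write

$$\Lambda_F(u)=\int_0^uF^{-1}(v)\,dv=\max_{y}\big\{uy-\mathbb E(y-X)^+\big\},\qquad 0<u<1. \tag{2}$$

We define finitely supported laws $F_0,F_1,\dots$ of mean zero. Let $F_0$ be the point mass at $0$. Given $F_k$, the law $KF_k$ has mean $d$ and puts mass on the negative integers. So the convex function $\Lambda_{KF_k}$ starts at $0$, initially decreases, and ends at $d$. It has a unique zero $u_k\in(0,1)$. It is negative on $(0,u_k)$ and has positive slope afterwards. Set

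$$F_{k+1}=\min\{1,\ KF_k/u_k\}.$$

In words, we remove the top $1-u_k$ of the mass of $KF_k$ and renormalize. The remaining law has mean zero. The removed mass lies on the positive integers and has first moment $d$.

**Lemma 7 (Bounded Support).** *Every $F_k$ is supported on $(-\infty,M-1]$.*

*Proof of Theorem 6, given Lemma 7.* Start with $Z=0$. Suppose that $k$ ticks have passed since the last release, or since time $0$ if there has been none, and that the next tick brings $Z$ to $x$. Declare a *release* with probability

$$1-\frac{u_k\cdot(\text{mass of }F_{k+1}\text{ at }x)}{\text{mass of }KF_k\text{ at }x}.$$

By Lemma 7, a release can occur only if $1\le x\le M$. At a release, choose a uniformly random $x$-element subset of $\{1,\dots,M\}$, and increase $\Pi^j$ by one for each $j$ in it. This returns $Z$ to $0$, which proves property 2.

Let $\mathcal H_n$ be generated by all the tick times and by the subsets chosen at the first $n$ ticks, the subset being empty when there is no release. By induction, given $\mathcal H_n$, the value of $Z$ after tick $n$ has law $F_k$, with $k$ as above. The size of the next subset therefore has conditional mean $d$, and a fixed $j$ belongs to it with conditional probability $d/M$.

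Thus $\Pi^j$ retains the ticks independently, each with probability $d/M$, and independently of their times. It is a Poisson process of rate $2(a+b)d/M=(a-b)/M$. ∎

## 5.2 Proof of the Bounded-Support Lemma

Let $w=\sqrt{\alpha/\beta}>1$ and $u_*=\frac12+2\sqrt{\alpha\beta}<1$. Put $n=M-1=\lfloor\frac{w+1}{w-1}\rfloor$. Direct substitution gives

$$K\varphi=u_*\varphi\qquad\text{whenever }\varphi(x)=w^x(c_0-c_1x). \tag{3}$$

**Step 1: a fixed point of the recursion.** For $c\in[1-1/w,\,w-1]$, let

$$\varphi_*(x)=w^{x-n}\big(1-c(x-n)\big).$$

The line $1-cj$ meets the convex sequence $w^{-j}$ at $j=0$, and does not exceed it at $j=\pm1$. Hence $\varphi_*\le1$ on $\mathbb Z$. For $x\le n$, we have $\varphi_*(x)>0$ and $\varphi_*(x-1)/\varphi_*(x)\le(1+c)/w\le1$.

Define $G(x)=\varphi_*(x)$ for $x\le n$, and $G(x)=1$ for $x\ge n$. Then $G$ is a distribution function, with mean

$$n-\sum_{j\ge1}w^{-j}(1+cj)=n-\Big(\frac1{w-1}+\frac{cw}{(w-1)^2}\Big).$$

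As $c$ varies, the bracket covers $[\frac2{w-1},\frac{w+1}{w-1}]$. This interval has length one, so it contains $n$. Fix $c$ so that $G$ has mean zero.

By (3), $KG=u_*G$ on $(-\infty,n-1]$. Since $G\ge\varphi_*$, also $KG(n)\ge u_*$. Therefore $\min\{1,KG/u_*\}=G$, and so

$$\Lambda_{KG}(u_*)=0. \tag{4}$$

**Step 2: a sign property.** Call $h:\mathbb Z\to\mathbb R$ *rising* if $h(x)>0$ implies $h(x+1)>0$. We claim that $Kh$ is rising whenever $h$ is.

This is clear if $h$ is positive everywhere or nowhere. Otherwise, $h\le0$ below some integer $m$, and $h>0$ from $m$ on. Then $Kh\le0$ up to $m-2$, and $Kh>0$ from $m+1$ on. If $Kh(m-1)>0$, then $|h(m-1)|<2\beta h(m)$, and hence

$$Kh(m)\ge\tfrac12h(m)-\alpha|h(m-1)|>(\tfrac12-2\alpha\beta)h(m)>0.$$

This proves the claim.

**Step 3: induction.** Let $\mathcal W$ be the set of functions $\varphi(x)=w^x(c_0-c_1x)$ with $c_1>0$ and $\sup_{\mathbb Z}\varphi<1$. It is closed under multiplication by constants in $(0,1]$. We show, for all $k$, that

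$$F_k-\varphi\text{ is rising for every }\varphi\in\mathcal W. \tag{5}$$

The function $F_0-\varphi$ is positive for $x\ge0$. For $x<0$ it is positive exactly when $c_0-c_1x<0$. So (5) holds for $k=0$.

Assume (5) for $k$, and suppose that $F_k(x)>G(x)$ for some $x$, necessarily less than $n$. Apply (5) to $t\varphi_*$ and let $t\uparrow1$. This gives $F_k\ge\varphi_*$ on $[x,\infty)$. In particular $F_k(n)=1$, so $F_k\ge G$ on $[x,\infty)$. If there is no such $x$, then $F_k=G$, because the means are equal.

In both cases $F_k(n)=1$, and $F_k-G$ changes sign at most once, from negative to positive. Since $\sum_x(F_k(x)-G(x))=0$, all partial sums from the left are nonpositive. This says that $F_k$ is smaller than $G$ in the convex order.

Convolution preserves the convex order, so (2) and (4) give $\Lambda_{KF_k}(u_*)\ge0$. Hence $u_k\le u_*$.

Now let $\varphi\in\mathcal W$. Since $\varphi<1$, (3) gives

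$$F_{k+1}(x)>\varphi(x)\iff KF_k(x)>u_k\varphi(x)\iff K\Big(F_k-\frac{u_k}{u_*}\varphi\Big)(x)>0 .$$

The function $(u_k/u_*)\varphi$ belongs to $\mathcal W$. By Step 2, (5) holds for $k+1$.

Along the way we showed that $F_k(n)=1$ for every $k$, which is the lemma. ∎

# 6 Bounds on the Optimal Delay

## 6.1 The Local Counter

Keep the setting of Theorem 6, and let $r=b/a$. Let $V$ be an independent Poisson process of rate $\eta>0$. Reflect $Z-V$ at zero:

$$L(t)=\sup_{0\le s\le t}\big[Z(t)-Z(s)-(V(t)-V(s))\big].$$

**Lemma 8.** *For all $t$,*

$$\mathbb EL(t)\le\log_{1/r}\Big(1+\frac{a-b}\eta\Big)+\frac r{1-r}+\frac1{\ln(1/r)}.$$

*Proof.* Let $Y$ be a stationary $M/M/1$ queue whose arrivals are the jumps of $S$ and whose service tokens are the jumps of $A$. A release sets $Z$ to $0$, so $-Z\le Y$ at all times. Also $\mathbb EZ(t)=0$, by property 1. Since $Y$ is reversible and independent of $V$,

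$$\mathbb EL(t)\le\mathbb EH,\qquad\text{where } H=\sup_{s\ge0}\,[Y(s)-V(s)].$$

The process $r^{-Y}$ has drift $(a-b)\mathbf 1\{Y=0\}$, and $r^{V}$ is nonincreasing. Optional stopping for $r^{V-Y}$ gives

$$\mathbb P(H\ge x\mid Y(0)=k)\le r^x(r^{-k}+g_k),$$

where

$$g_k=(a-b)\,\mathbb E\Big[\int_0^\infty r^{V(s)}\mathbf 1\{Y(s)=0\}\,ds\ \Big|\ Y(0)=k\Big].$$

Integrate the minimum of this bound and $1$ over $x\ge0$. Using $r^{-k}+g_k\le r^{-k}(1+g_k)$, we get

$$\mathbb E[H\mid Y(0)=k]\le k+\log_{1/r}(1+g_k)+\frac1{\ln(1/r)}.$$

We have $\mathbb P(Y(s)=0)=1-r$ and $\mathbb Er^{V(s)}=e^{-\eta(1-r)s}$, so $\mathbb Eg_{Y(0)}=(a-b)/\eta$. Jensen's inequality and $\mathbb EY(0)=r/(1-r)$ finish the proof. ∎

## 6.2 Proof of the Upper Bound in Theorem 1

Take $a=\lambda$, $b=1-p$ and $\eta=\varepsilon(1-p)/2$. Then $a-b=p-\varepsilon$, and

$$\ln\frac1r\ge1-r\ge\frac p2,\qquad M\le\frac{(1+\sqrt r)^2}{1-r}+1\le\frac9p. \tag{6}$$

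Let $\rho=(p-\varepsilon)/(p-\eta)$. Then $\rho\le1-(\varepsilon-\eta)/p=\lambda'$. Fix any policy for the fully centralized network at load $\rho$.

Each station $i$ applies Theorem 6 to its own arrivals and local tokens, in time units of $1/\mu_i$, using its own independent randomness. This produces streams $\Pi_i^1,\dots,\Pi_i^M$. The central token intensity is

$$p\,\sigma(t)=\eta\mu+\frac{p-\eta}{M}\sum_{j=1}^M\sigma^j(t),\qquad \sigma^j(t)\in\mathcal C,$$

which is feasible by convexity. The components are used as follows.

- The component $\eta\mu_i$ supplies the process $V$ for a local counter $L_i$, defined as in Section 6.1.
- The $j$th remaining component serves counters $Q^j_1,\dots,Q^j_N$, whose arrival processes are $\Pi_1^j,\dots,\Pi_N^j$. The fixed policy, slowed by the factor $(p-\eta)/M$, chooses $\sigma^j$ from the history of these counters alone.

A release of size $x$ adds $x$ to $\sum_jQ_i^j$ and takes at most $x$ from $L_i$. By domination,

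$$Q_i(t)\le L_i(t)+\sum_{j=1}^MQ_i^j(t).$$

For fixed $j$, the processes $\Pi_1^j,\dots,\Pi_N^j$ are independent and Poisson, with rates $(p-\varepsilon)\mu_i/M$. Up to a linear change of time, $Q^j$ therefore has exactly the law of the fully centralized network at load $\rho$ under the fixed policy.

It remains to bound $L_i$. Since $\eta\le\varepsilon$ and $\lambda\ge1/2$,

$$1+\frac{p-\varepsilon}\eta\le\frac p\eta=\frac p\varepsilon\cdot\frac2{r\lambda}\le\frac p\varepsilon\cdot\frac4r .$$

Lemma 8 and (6) give

$$\mathbb EL_i(t)\le\ell+\frac{2+\ln4}{1-r}\le\ell+\frac7p.$$

Taking the infimum over the fixed policy yields $D(p,\lambda)\le\ell+7/p+MD(1,\rho)$. The upper bound follows from (1) and (6). ∎

## 6.3 Proof of the Lower Bound in Theorem 1

The bound $D(p,\lambda)\ge D(1,\lambda)$ is (1).

Fix a policy of finite cost. There are times $t_m\to\infty$ at which $\sum_i\mathbb EQ_i(t_m)$ is bounded. Along a subsequence, the averages over $[0,t_m]$ of $\mathbb P(Q_i\ge k)$ and of $\mathbb E\sigma$ converge. Call the limits $s_{ik}$ and $\bar\sigma\in\mathcal C$, and put $y_i=p\bar\sigma_i/\mu_i$. By Fatou's lemma, the cost is at least $\frac1N\sum_i\sum_{k\ge1}s_{ik}$.

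The average drift of $(Q_i-k+1)^+$ over $[0,t_m]$ tends to zero. Hence

$$\lambda s_{i,k-1}\le(1-p)s_{ik}+y_i,\qquad k\ge1. \tag{7}$$

So far the argument holds for all $p,\lambda\in(0,1)$.

Let $z_i=y_i-(p-\varepsilon)$. Then (7) reads

$$(1-p)(1-s_{ik})\le z_i+\lambda(1-s_{i,k-1}),$$

and $s_{i0}=1$. Finiteness of the cost forces $z_i>0$. By induction,

$$1-s_{ik}\le\frac{z_i}{p-\varepsilon}(r^{-k}-1)\le r^{h_i-k},\qquad\text{where } h_i=\log_{1/r}\frac{p-\varepsilon}{z_i}.$$

Summing over $1\le k\le h_i$ gives $\sum_{k\ge1}s_{ik}\ge h_i-2/(1-r)$.

We may assume $\Gamma<\infty$. Let $c$ be a bottleneck that attains $\Gamma$. Then $\sum_ic_iz_i\le\varepsilon$. By Jensen's inequality, $\frac1N\sum_i\ln(Nc_iz_i)\le\ln\varepsilon$, that is, $\frac1N\sum_i\ln z_i\le\ln\varepsilon+\Gamma$. Using $p-\varepsilon\ge p/2$ and (6), the cost is at least

$$\ell-\frac{2+\ln2+\Gamma}{1-r}\ge\ell-\frac{6+2\Gamma}p. \qquad∎$$

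# 7 Convergence to the Invariant-State Formula

## 7.1 Lower Bound in Theorem 3

In a balanced network, $\frac1N\sum_iy_i\le p$. Average (7) over $i$. Induction on $k$ gives $\frac1N\sum_is_{ik}\ge s_k^I$, and hence $D(p,\lambda)\ge v^I(p,\lambda)$. ∎

## 7.2 Upper Bound in Theorem 3

We can now afford any fixed number of copies, but not the additive $O(1/p)$ of Lemma 8. We therefore use a different splitting rule. It is described for one station, in time units of $1/\mu_i$.

**The local counter.** Fix $y$ with $\max\{0,p-\varepsilon\}<y<p$. Define $s_0=1$ and $s_k=g(s_{k-1})$, where

$$g(s)=\frac{(\lambda s-y)^+}{1-p}.$$

The function $g$ is convex, vanishes near $0$, and satisfies $g(1)<1$. So $s_k$ decreases at least geometrically and reaches $0$. By dominated convergence, $\sum_{k\ge1}s_k\to v^I(p,\lambda)$ as $y\uparrow p$.

Let $\pi_k=s_k-s_{k+1}$. Since $g$ is Lipschitz with constant $\lambda/(1-p)$, we have $(1-p)\pi_{k+1}\le\lambda\pi_k$.

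A counter $X$, started with law $\pi$, is served by the local tokens. An arrival that finds $X=k$ joins it with probability $(1-p)\pi_{k+1}/(\lambda\pi_k)$, and otherwise *overflows*. Then $X$ is a stationary, irreducible, finite birth–death chain with mean $\sum_{k\ge1}s_k$. Its overflow intensity $f(X)$ is at most $1$ and has mean $\lambda-(1-p)s_1\le y$.

**Splitting the overflow.** Let $\gamma=(p-y)/4$. Choose $T$ such that $\mathbb E[f(X(T))\mid X(0)]\le y+\gamma$ for every initial state. Let $M>T$ be an integer large enough that

$$\frac{y+\gamma}{M-T}\le\frac{y+2\gamma}{M}.$$

Each overflowing task picks one of $M$ streams uniformly at random. It joins that stream unless another task has joined it during the previous $T$ time units. In that case it goes to a side counter $W$.

Fix a stream, and let $\mathcal G_t$ be its own history. Let $E_t$ be the event that it has no point in $(t',t)$, where $t'=(t-T)^+$. In the full filtration the stream has intensity $\mathbf 1_{E_t}f(X(t-))/M$. Its intensity in its own filtration is the conditional expectation of this quantity [15], namely

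$$\frac{\mathbf 1_{E_t}}M\cdot\frac{\mathbb E[f(X(t))\mathbf 1_{E_t}\mid\mathcal G_{t'}]}{\mathbb P(E_t\mid\mathcal G_{t'})}\le\frac1M\cdot\frac{y+\gamma}{1-T/M}\le\frac{y+2\gamma}M .$$

The numerator is bounded by the Markov property when $t\ge T$, and by stationarity when $t<T$.

Using an independent Poisson measure, add fictitious points so that the total intensity is exactly $(y+2\gamma)/M$. A simple point process with constant intensity is Poisson, by Watanabe's theorem [15].

**The side counter.** Serve $W$ with central tokens at the constant rate $\gamma$. Put $\tau=T/M$. Let $n(t)$ be the number of arrivals in $(t-T,t]$, and let $h(t)$ be the sum of $(T-t+s)/M$ over their arrival times $s$.

Tasks enter $W$ at rate at most $n(t)/M$. The process $h$ jumps by $\tau$ at each arrival and otherwise decreases at rate $n(t)/M$. So $W+h$ has drift at most $\tau-\gamma\mathbf 1\{W>0\}$. Its squared jumps accumulate at rate at most $2\tau^2+2n(t)/M+\gamma\mathbf 1\{W>0\}$. Since $\mathbb En\le T$ and $\mathbb Eh\le\tau T$,

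$$\frac d{dt}\mathbb E(W+h)^2\le-(\gamma-2\tau)\,\mathbb EW+2\tau^2T+2\tau^2+2\tau .$$

Thus the long-run average of $\mathbb EW$ is at most a number $e_M$ that tends to $0$ as $M\to\infty$.

**The copies.** As in Section 6.2, let the $j$th streams of all stations feed one copy of the network. Give each copy the capacity region $\frac{y+3\gamma}M\mathcal C$. Together with the side counters, this uses $(y+4\gamma)\mathcal C=p\,\mathcal C$. By domination,

$$D(p,\lambda)\le\sum_{k\ge1}s_k+e_M+M\,D\Big(1,\frac{y+2\gamma}{y+3\gamma}\Big).$$

None of $y,\gamma,T,M,e_M$ depends on the network. Pass to the limit along the sequence of networks, then let $M\to\infty$, and finally let $y\uparrow p$. ∎

## 7.3 Proof of Corollary 4

We recall the store-and-forward allocation [9, 10]. Let $\Phi(q)$ be the coefficient of $\prod_iz_i^{q_i}$ in

$$\prod_{j=1}^J\Big(1-\sum_iR_{ji}z_i\Big)^{-1}.$$

In state $q$, use $\sigma_i=\Phi(q-e_i)/\Phi(q)$, where $e_i$ is the $i$th unit vector. Multiplying the series by $1-\sum_iR_{ji}z_i$ leaves nonnegative coefficients, so $R\sigma\le\mathbf 1$.

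At load $\rho$, the resulting chain is reversible with weights $\Phi(q)\prod_i(\rho\mu_i)^{q_i}$. Its stationary population is a sum of $J$ geometric variables with ratios $\rho(R\mu)_j\le\rho$. Hence

$$D(1,\rho)\le\frac J{N(1-\rho)}.$$

Theorem 1 now gives the first bound, since $1-\lambda'\ge\varepsilon/(2p)$.

The uniform crossbar is balanced and has $J/N=2/n$, so Theorems 1 and 3 apply. The tasks at each of its $n$ inputs dominate an $M/M/1$ queue of load $\lambda$, which gives the lower bound $\lambda/(n\varepsilon)$. ∎

# 8 The Scaling Law

Theorem 5 needs a reduction in the opposite direction, which is proved in Appendix A.

**Proposition 9.** *For every finite $\kappa_0$ there is a constant $C$ such that, whenever $\kappa\le\kappa_0$, $p\in(0,\frac12]$ and $\delta\in(0,\frac18]$,*

$$D(1,1-2\delta)\le C\big[p\,D(p,1-p\delta)+\ln(1/\delta)\big].$$

*Proof of Theorem 5.* Apply (1), and then Theorem 1 with centralization $1/8$ and $\varepsilon=\delta/2$. This gives

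$$D(1,1-\delta/2)\le D(\tfrac18,1-\delta/2)\le16\ln(1/\delta)+72\big(1+D(1,1-2\delta)\big).$$

So the quantities $\ln(1/\delta)+D(1,1-x\delta)$, for $x\in\{\frac12,1,2\}$, agree up to absolute constant factors.

Write $\Psi=p\,D(p,1-p\delta)$. For $p\le1/2$ we have $p/2\le\ln\frac\lambda{1-p}\le2p$. Theorem 1 therefore gives

$$\tfrac12\ln(1/\delta)-6-2\Gamma\ \le\ \Psi\ \le\ 2\ln(1/\delta)+9\big(1+D(1,1-\delta/2)\big).$$

The right inequality proves the upper bound.

Each queue dominates an $M/M/1$ queue with service rate $(1-p+p\kappa)\mu_i$, so $\Psi\ge1/(2\kappa)$. Together with the left inequality, this shows that $\ln(1/\delta)\le C'\Psi$, where $C'$ depends only on $\kappa_0$ and $\Gamma_0$. Proposition 9 then gives $D(1,1-2\delta)\le C(1+C')\Psi$, which proves the lower bound. ∎

# 9 Conclusions and Future Work

The logarithmic law of [1] does not depend on symmetry or on an unconstrained central server. In any single-hop network of the kind studied here, and at high load, centralizing only a fraction $p$ of the capacity costs at most that same logarithm, plus $O(1/p)$ times one more than the fully centralized optimum.

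Several questions remain open.

1. The lower bound of Theorem 5 assumes a bounded peak ratio. We do not know whether this assumption is necessary.
2. Our policies are built from simulated copies. We have not shown that MaxWeight, applied directly to the physical queues, attains the same bounds.
3. The reduction uses the independence of local tokens at different stations. Multi-hop networks lack this property, as do slotted systems in which local service follows a common random schedule.
4. A version of Theorem 6 for renewal processes would be a first step toward general service times.

# Appendix A: Proof of Proposition 9

We run a fast *shadow* copy of the partially centralized network, and correlate its arrivals with the past fluctuations of the real, fully centralized network. The real network uses the conditional mean of the shadow's control.

Write $\kappa$ for $\kappa_0\ge1$. Let $\theta\in(0,\frac1{16}]$ be a small constant, and let $T=C_1\ln(1/\delta)\ge8$ with $C_1$ large. Both $\theta$ and $C_1$ depend only on $\kappa$.

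If $p>\theta$, the proposition follows from (1). Assume $p\le\theta$, and put

$$\lambda=1-p\delta,\qquad B=\frac\theta p\ge1,\qquad m=\frac{\lambda BT}p\ge64 .$$

## A.1 A Martingale Coupling

**Lemma 10.** *Let $\zeta$ be the centered difference of two independent Poisson variables, each of mean at most $\kappa T$. Let $\zeta'$ be obtained by clipping $\zeta$ to $[-T,T]$ and then subtracting the mean. If $\theta$ is small enough, $\zeta$ can be coupled with a Poisson variable $\nu$ of mean $m$ so that*

$$\mathbb E[\nu\mid\zeta]=m+B\zeta'.$$

*Proof.* By Strassen's theorem [16], two laws that are ordered in the convex order admit a martingale coupling. The coupling can be chosen measurably in the parameters [17]. It therefore suffices to show, for $x\ge0$ and both signs, that

$$\mathbb E(\pm\zeta'-x)^+\le\mathbb E\big(\pm(\nu-m)/B-x\big)^+ . \tag{8}$$

The left side vanishes for $x\ge2T$, so assume $x\le2T$. Below, $c$ and $C$ are absolute constants.

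Bernstein's inequality gives $\mathbb P(|\zeta|>z)\le2e^{-z^2/(5\kappa T)}$ for $0\le z\le T$. So the clipped variable, and hence $\zeta'$, is sub-Gaussian. The left side of (8) is at most $C\sqrt{\kappa T}\,e^{-x^2/(C\kappa T)}$.

Stirling's formula gives $\mathbb P(\nu=k)\ge cm^{-1/2}e^{-C(k-m)^2/m}$ for $|k-m|\le m/2$. Sum this over the $k$ with

$$Bx+\sqrt m\le\pm(k-m)\le Bx+2\sqrt m .$$

These values are in the allowed range, because $Bx\le2pm/\lambda\le m/4$ and $m\ge64$. So the right side of (8) is at least $c\sqrt v\,e^{-Cx^2/v}$, where $v=m/B^2\ge T/(2\theta)$. For $\theta$ a sufficiently small multiple of $1/\kappa$, this proves (8). ∎

## A.2 The Policy

The real network is fully centralized and has load $1-2\delta$. Let $U_i(t)$ be the number of arrivals minus the number of tokens at station $i$, less the compensator $\int_0^t((1-2\delta)\mu_i-\sigma_i(s))\,ds$.

Cut the time axis of station $i$ into blocks $(kT/\mu_i,(k+1)T/\mu_i]$, $k\ge0$. The *record* of a block consists of the increment $\zeta_{ik}$ of $U_i$ and the integral of $\sigma_i$ over the block. The integral is at most $\kappa T$. It specifies the law used in Lemma 10, and hence defines $\zeta'_{ik}$.

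The shadow is the network with parameters $(p,\lambda)$, sped up by the factor $B/p$ and run under any fixed policy. Its arrivals at station $i$ are generated as follows.

- In block $0$, their number is an independent Poisson variable of mean $m$.
- In block $k+1$, their number is drawn from the conditional law of $\nu$ in Lemma 10, given the record of block $k$.
- Within a block, the arrival times are independent and uniform.

These draws, the shadow's tokens and its seed use an auxiliary random element $\omega$, independent of the real network.

For fixed $\omega$, the shadow control $\sigma^*(t)$ is a function of the records of blocks that end before $t$. The real network uses

$$\sigma(t)=\mathbb E_\omega\,\sigma^*(t)\in\mathcal C .$$

This defines a policy recursively.

We check that the shadow has the correct law. List the blocks of all stations in order of their end times. The real control during a block depends only on the records of earlier blocks in the list. Condition on the Poisson inputs and the draws belonging to those earlier blocks. The real arrival and token counts of the current block are then independent Poisson variables, so the shadow count drawn from its record is Poisson with mean $m$.

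Hence all shadow counts are independent, and the shadow arrivals are independent Poisson processes of the correct rates. The shadow queues $Q^*$ therefore have the cost of the fixed policy.

## A.3 Comparison of Queue Lengths

Fix a station $i$, and drop the index $i$ from $U$ and $\zeta$. Let $\hat U$ vanish on block $0$ and change linearly by $\zeta'_k$ across block $k+1$. Let $q(t)=\mathbb E_\omega Q_i^*(t)/B\ge0$.

An increment of $Q_i^*$ is at least the number of arrivals minus the number of tokens. Average this over $\omega$, using Lemma 10 and $\lambda-(1-p)=p(1-\delta)$. For $s\le t$, we get

$$q(t)-q(s)\ge\hat U(t)-\hat U(s)+\int_s^t\big((1-\delta)\mu_i-\sigma_i(u)\big)\,du .$$

Put $\Delta=U-\hat U$. The reflection formula for the real queue then gives

$$Q_i(t)\le q(t)+\sup_{s\le t}\big[\Delta(t)-\Delta(s)-\delta\mu_i(t-s)\big]. \tag{9}$$

Let $O_k$ be the largest deviation of $U$ during block $k$ from its value at the start of that block. Set

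$$\Xi_k=2(O_k-T)^++|\zeta_k-\zeta_k'|,$$

with $O_{-1}=\Xi_{-1}=0$. On block $k$, the process $\Delta$ differs from $\sum_{j\le k-2}(\zeta_j-\zeta_j')$ by at most $O_{k-1}+O_k+2T$. So, for $s$ in block $j$ and $t$ in block $k\ge j$,

$$\Delta(t)-\Delta(s)-\delta\mu_i(t-s)\le8T+3\delta+\sum_{l=j-1}^k(\Xi_l-\delta).$$

The supremum in (9) is thus at most $8T+1+W_k$, where $W_{-1}=0$ and $W_k=(W_{k-1}+\Xi_k-\delta)^+$.

The martingale $U$ has unit jumps, and its predictable quadratic variation grows by at most $2\kappa T$ per block. Given the past at the start of block $k$, the maximal Bernstein inequality yields

$$\mathbb P(O_k>z\mid\text{past})\le2e^{-z/(5\kappa)}\qquad\text{for }z\ge T.$$

The same tail bound applies to the variable $\zeta$ of Lemma 10. So the mean subtracted there is at most $10\kappa e^{-T/(5\kappa)}$ in absolute value. For $C_1$ large enough, it follows that $\mathbb E[\Xi_k+\Xi_k^2\mid\text{past}]\le\delta/2$. Therefore

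$$\mathbb EW_k^2\le\mathbb EW_{k-1}^2-\delta\,\mathbb EW_{k-1}+\delta/2+\delta^2,$$

and the long-run average of $\mathbb EW_k$ is at most $1$.

Average (9) over time and stations, and take the infimum over the shadow's policy. This gives

$$D(1,1-2\delta)\le\frac p\theta\,D(p,1-p\delta)+8T+2,$$

which proves the proposition. ∎

# References

[1] K. Xu. *On the Power of Centralization in Distributed Processing.* S.M. thesis, MIT, 2011. arXiv:1203.5026.

[2] J. N. Tsitsiklis and K. Xu. On the power of (even a little) resource pooling. *Stochastic Systems* 2, 2012.

[3] J. Spencer, M. Sudan and K. Xu. Queuing with future information. *Annals of Applied Probability* 24, 2014.

[4] J. N. Tsitsiklis and K. Xu. Flexible queueing architectures. *Operations Research* 65, 2017.

[5] G. J. Foschini and J. Salz. A basic dynamic routing problem and diffusion. *IEEE Transactions on Communications* 26, 1978.

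[6] P. Jhunjhunwala and S. T. Maguluri. Low-complexity switch scheduling algorithms: delay optimality in heavy traffic. arXiv:2004.12271.

[7] S. L. Bell and R. J. Williams. Dynamic scheduling of a system with two parallel servers in heavy traffic with resource pooling: asymptotic optimality of a threshold policy. *Annals of Applied Probability* 11, 2001.

[8] S. Meyn. Stability and asymptotic optimality of generalized MaxWeight policies. *SIAM Journal on Control and Optimization* 47, 2009.

[9] D. Shah, N. S. Walton and Y. Zhong. Optimal queue-size scaling in switched networks. *Annals of Applied Probability* 24, 2014.

[10] T. Bonald and A. Proutière. Insensitive bandwidth sharing in data networks. *Queueing Systems* 44, 2003.

[11] A. E. Holroyd, R. Lyons and T. Soo. Poisson splitting by factors. *Annals of Probability* 39, 2011.

[12] J. Azéma and M. Yor. Une solution simple au problème de Skorokhod. *Séminaire de Probabilités XIII*, 1979.

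[13] A. Kolmogorov, I. Petrovskii and N. Piskunov. Étude de l'équation de la diffusion avec croissance de la quantité de matière et son application à un problème biologique. *Moscow University Mathematics Bulletin* 1, 1937.

[14] S. Karlin. *Total Positivity.* Stanford University Press, 1968.

[15] P. Brémaud. *Point Processes and Queues: Martingale Dynamics.* Springer, 1981, Chapter II.

[16] V. Strassen. The existence of probability measures with given marginals. *Annals of Mathematical Statistics* 36, 1965.

[17] L. Leskelä and M. Vihola. Conditional convex orders and measurable martingale couplings. *Bernoulli* 23, 2017.
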